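# The Price of Non-Identifiability in Confounding Adjustment with Pre-Trained Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent features of pre-trained networks are increasingly used to adjust estimates of the average treatment effect (ATE) for confounding by images and text. Schulte, Rügamer and Nagler (2025) proved that double machine learning is valid with such features, under a manifold and composition model that is invariant to invertible linear transformations. Their theorem fixes the feature dimension $d$, although in applications $d$ is comparable to the sample size $n$. In this work, we let $d$ grow and determine what the invariance costs. Suppose that both nuisance functions have smoothness-to-dimension ratio above $1/2$. For $d\le n$, the minimax error for the ATE is then of exact order $n^{-1/2}+(d/n)\log(en/d)$, and uniformly efficient normal inference is possible if and only if $d=o(\sqrt n/\log n)$. We also show that a polynomial bound on the condition number of the transformation can remove every restriction on $d$. For nuisance estimation, we find the minimax rate for every dimension and condition number, up to one logarithmic factor. A single adaptive neural network procedure attains all upper bounds.

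## 1. Introduction

Estimating an average treatment effect (ATE) from observational data requires adjusting for confounders. When these are recorded as images or text, it is common to pass them through a pre-trained network and to use the resulting features in double machine learning (DML; Chernozhukov et al., 2018). Schulte et al. (2025), henceforth SRN, point out that such features are identified only up to an invertible linear transformation (ILT). They propose an ILT-invariant model, derive a convergence rate for deep neural networks (DNNs; their Theorem 5.5), and deduce that DML is asymptotically normal (their Theorem 5.7).

**Representations Are High-Dimensional.** Both theorems treat the dimension $d$ as a constant. The experiments of SRN use $d=768$ and $d=1024$ with 500 to 4,000 observations, so $d$ far exceeds $\sqrt n$. One might hope that low intrinsic dimension makes $d$ irrelevant. We show that this depends on how badly conditioned the ILT can be.

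**Problem Setup.** We observe $n$ i.i.d. copies of $(Y,T,Z)$, with outcome $Y\in\mathbb R$, treatment $T\in\{0,1\}$ and a representation $Z=\varphi(W)\in\mathbb R^d$ of the confounder $W$. Write
$$g(t,z)=\mathbb E[Y\mid T=t,Z=z],\qquad m(z)=\mathbb P[T=1\mid Z=z].$$
Like SRN, we assume that $Z$ is *$P$-valid*, so that $\mathrm{ATE}=\mathbb E[g(1,Z)-g(0,Z)]$. We further assume $Z=QX$, where $X$ lies on an unknown $k$-dimensional manifold of smoothness $\alpha$, and $Q$ is an unknown ILT with condition number at most $\kappa\in[1,\infty]$. The choice $\kappa=\infty$ gives the fully invariant model.

**Our Contributions.** The results are governed by the effective dimension
$$D=\min\Big\{n,\ d,\ (\kappa^2n)^{\frac{k}{2\alpha+2k}}\Big\}.\tag{1}$$
We first show that non-identifiability adds $D/n$ to the squared error of nuisance estimation, up to a logarithm, and that no estimator avoids this term (Theorems 4.2 and 4.3). We then extend the DML theorem of SRN to growing $d$ and $\kappa$, uniformly over the model and without knowledge of the smoothness or of $\kappa$ (Theorem 5.2). Finally, we prove that its dimension condition is necessary in the invariant model, including the logarithm (Theorem 5.3 and Corollary 5.4). Table 1 gives an overview.

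| Model | Squared nuisance error, up to logarithms | Inference when $\gamma_g,\gamma_m>1/2$ |
|---|---|---|
| $d$ fixed (earlier work) | $n^{-2\gamma/(2\gamma+1)}$ | valid |
| all ILTs, $d\le n$ | $n^{-2\gamma/(2\gamma+1)}+d/n$ | possible iff $d=o(\sqrt n/\log n)$ |
| condition number $\le\kappa$ | $n^{-2\gamma/(2\gamma+1)}+D/n$ | valid for every $d$ if $\kappa\le n^{\alpha/(2k)-\eta}$, $\eta>0$ |

*Table 1. Rates and conditions for inference. The smoothness-to-dimension ratio $\gamma$ is defined in (2).*

## 2. Related Work

DNNs are known to exploit compositional structure (Schmidt-Hieber, 2020; Kohler & Langer, 2021) and low intrinsic dimension (Nakada & Imaizumi, 2020). Nagler & Langer (2026) combine the two through the Minkowski dimension of each component's input set. We use that idea and claim no novelty for the exponent at fixed $d$. Jiao et al. (2023) use linear projections to obtain prefactors that are polynomial in $d$. ATE inference with networks and diverging dimension has been developed under other structures, such as factor models (Fan et al., 2025). For pre-trained features, Shimizu (2026) studies transferability and pre-training error, and Aradillas Fernandez et al. (2026) study the bias from discarded information. A different strand weakens the product-rate condition of DML (Gu et al., 2026; Gu, 2026). Its guarantees take the complexity of the learner as given, whereas we determine the complexity that the model of SRN requires. The closest lower bounds for the ATE are those of Zeng et al. (2024), of order $d/(n\log n)$ for a confounder with $d$ categories. Our bound for the manifold model has the logarithm in the numerator and is attained. To our knowledge, neither this threshold nor the dependence on $\kappa$ in (1) was known.

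## 3. Quantitative Properties of Pre-Trained Representations

Statements that are uniform in $d$ need a quantitative form of the assumptions of SRN. For $s=j+\beta$ with $j\in\mathbb N_0$ and $\beta\in(0,1]$, let $\|h\|_{C^s}$ be the maximum of the sup-norms of the partial derivatives of order at most $j$ and the $\beta$-Hölder constants of those of order $j$. Vectors carry the Euclidean norm and matrices the operator norm.

### 3.1. Regularity of the Manifold

**Definition 3.1 (Regular manifold).** Let $\mathcal M\subset\{x\in\mathbb R^d:\|x\|\le B\}$ be a compact smooth $k$-dimensional submanifold, possibly with boundary. We call it *$(\alpha,B)$-regular* if there are $r\in[1/B,B]$ and at most $B$ charts $(x_i,U_i,G_i)$ such that:

1. $x_i\in\mathcal M$, and every point of $\mathcal M$ is within distance $r$ of some $x_i$;
2. $U_i\in\mathbb R^{d\times k}$ has orthonormal columns, and $G_i:\mathbb R^k\to\mathbb R^d$ has $\|G_i\|_{C^\alpha}\le B$;
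3. $x=G_i(U_i^\top x)$ on $\mathcal M_i=\{x\in\mathcal M:\|x-x_i\|\le3r\}$.

A map $\psi$ on $\mathcal M$ is *$(s,B)$-smooth* if $\psi(x)=\psi_i(U_i^\top x)$ on each $\mathcal M_i$, with $\|\psi_i\|_{C^s}\le B$.

Every compact smooth submanifold is locally a graph over its tangent spaces. It is therefore $(\alpha,B)$-regular for every $\alpha$ and some $B$.

### 3.2. Conditioning of ILTs

We recall the hierarchical composition model (HCM) of Kohler & Langer (2021). An HCM of level 0 is a coordinate function. An HCM of level $l\ge1$ has the form $h(h_1,\dots,h_p)$, with an $s$-smooth *component* $h:\mathbb R^p\to\mathbb R$ and HCMs $h_j$ of level $l-1$. Fix a finite constraint set $\mathcal P\subset[1,\infty)\times\mathbb N$ and $1\le s_\psi\le\alpha$.

**Assumption 3.2.** We have $Z=QX$, where $\|Q\|\|Q^{-1}\|\le\kappa$ and $X$ takes values in an $(\alpha,B)$-regular manifold $\mathcal M$. The target satisfies $f_0(Qx)=f(\psi(x))$ for $x\in\mathcal M$. Here $\psi$ is $(s_\psi,B)$-smooth with at most $B$ coordinates, and $f$ is an HCM of level at most $B$. Each component $h:\mathbb R^p\to\mathbb R$ of $f$ has $\|h\|_{C^s}\le B$ for some $(s,p)\in\mathcal P$.

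The law of $X$ on $\mathcal M$ is arbitrary. Any fixed target that satisfies Assumption 5.2 of SRN satisfies Assumption 3.2 for some $B$. We set
$$\gamma=\min_{(s,p)\in\mathcal P\cup\{(s_\psi,k)\}}\frac{s}{\min(p,k)},\tag{2}$$
which is at least the ratio $\min s/p$ used by SRN.

Throughout, $c$ and $C$ are positive constants that depend only on $k,\alpha,B$, the smoothness constraints and the constant $b$ below. They never depend on $n$, $d$ or $\kappa$. In lower bounds, $B$ is assumed to exceed a constant that depends only on $k$, $\alpha$ and the smoothness constraints.

**Lemma 3.3 (Linear reductions).** *Let $\mathcal M$ and $\psi$ be as in Assumption 3.2.*

*(i) There are $q\le B(k+1)$, a matrix $\Pi\in\mathbb R^{q\times d}$ with orthonormal rows, and a map $\Psi$ on $\mathbb R^q$ with $\|\Psi\|_{C^{s_\psi}}\le C$, such that $\psi(x)=\Psi(\Pi x)$ on $\mathcal M$.*

*(ii) For every $J\ge C$, all points of $\mathcal M$ lie within distance $CJ^{-\alpha/k}$ of one linear subspace of dimension at most $J/2$.*

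The target thus depends on a bounded number of unknown linear functions of $Z$. Part (ii) limits how hard these are to learn. All proofs are in Appendix A.

## 4. Estimation using High-Dimensional Representations

### 4.1. Networks with a Sketched Bottleneck

The first layer of a fully connected network has $d$ weights per neuron. We replace it by a frozen random layer, followed by a narrow trainable one.

Let $\mathcal H(q,S,\Lambda)$ be the finite set of $\Lambda$-Lipschitz functions $\mathbb R^q\to\mathbb R$ computed by a feed-forward network with at most $S$ units and $S$ connections. Units are ReLU or linear, skip connections are allowed, and weights and biases lie in $\Lambda^{-1}\mathbb Z\cap[-\Lambda,\Lambda]$. Let $\Omega\in\mathbb R^{J\times d}$ have i.i.d. standard normal entries, independent of the data. With $[\cdot]_B$ denoting coordinatewise clipping to $[-B,B]$, define
$$\mathcal F(J,q,S,\Lambda)=\big\{z\mapsto\big[h([A\Omega z]_B)\big]_B:\ A\in\mathbb R^{q\times J},\ h\in\mathcal H(q,S,\Lambda)\big\}.$$

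Given a loss $\ell$ and data $(Y_i,Z_i)_{i=1}^n$, consider all powers of two with $1\le J,q,S\le2n$ and $1\le\Lambda\le n^{\log n}$. For each choice, minimize the average loss over $\mathcal F(J,q,S,\Lambda)$ on the first half of the sample, to within $1/n$. Let $\hat f$ be the candidate with the smallest loss on the second half. The only model parameter this procedure uses is $B$.

### 4.2. Convergence Rate of DNNs

We write $\|\cdot\|_2$ for the $L_2(P_Z)$-norm. The response $Y$ may be a vector in this section.

**Assumption 4.1.** There is $b\ge1$ such that, for all measurable $f$ with $|f|\le B$,
$$b^{-1}\|f-f_0\|_2^2\le\mathbb E[\ell(f(Z),Y)-\ell(f_0(Z),Y)]\le b\|f-f_0\|_2^2.$$
Moreover, $\ell(\cdot,Y)$ is $L(Y)$-Lipschitz on $[-B,B]$, with $\mathbb E[e^{L(Y)/b}\mid Z]\le2$.

This covers the logistic loss and the squared loss with bounded or Gaussian noise.

**Theorem 4.2.** *Under Assumptions 3.2 and 4.1, for all $n\ge2$, $d\ge k$ and $\kappa\in[1,\infty]$,*
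$$\mathbb E\|\hat f-f_0\|_2^2\le C\varepsilon_n(\gamma)^2,\qquad \varepsilon_n(\gamma)^2:=\Big(\frac{\log n}{n}\Big)^{\frac{2\gamma}{2\gamma+1}}+\frac Dn\log\frac{en}{D}.$$

For fixed $d$, this is at least as fast as the rate in Theorem 5.5 of SRN. For growing $d$, the dimension enters only through the additive second term.

### 4.3. Optimality of the Rate

**Theorem 4.3.** *For all $n\ge2$, $d\ge k$ and $\kappa\in[1,\infty]$,*
$$\inf_{\tilde f}\sup\mathbb E\|\tilde f-f_0\|_2^2\ge c\Big(n^{-\frac{2\gamma}{2\gamma+1}}+\frac Dn\Big).$$
*The supremum is over laws with binary $Y$ for which $f_0(z)=\mathbb E[Y\mid Z=z]$ satisfies Assumption 3.2.*

The upper and lower bounds differ by at most a factor $C\log n$, for every $(n,d,\kappa)$.

## 5. Downstream Inference

### 5.1. Validity of DML in Growing Dimension

**Assumption 5.1.** The representation is $P$-valid. The functions $g(0,\cdot)$ and $g(1,\cdot)$ satisfy Assumption 3.2 with constraints $(\mathcal P_g,s_\psi)$, and $m$ does so with $(\mathcal P_m,s_\psi')$. Moreover,
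$$\tfrac1B\le m(Z)\le1-\tfrac1B,\qquad \mathbb E[e^{|Y|/B}\mid Z]\le2,\qquad \mathbb E[(Y-g(T,Z))^2]\ge\tfrac1B.$$

Let $\mathcal C(d,\kappa)$ be the set of these laws, and let $\gamma_g,\gamma_m$ be the corresponding ratios (2). SRN require only five moments of $Y$. The tail conditions here and in Assumption 4.1 are the one respect in which our hypotheses on a fixed law are stronger than theirs.

Split the sample into two halves. On each half, fit $g(t,\cdot)$ and $m$ as in Section 4.1, using the losses $1\{T=t\}(Y-u)^2$ and $(T-u)^2$, and clip $\hat m$ to $[1/B,1-1/B]$. The orthogonal score is
$$\rho=g(1,Z)-g(0,Z)+\frac{T(Y-g(1,Z))}{m(Z)}-\frac{(1-T)(Y-g(0,Z))}{1-m(Z)},$$
and $\sigma^2=\operatorname{Var}(\rho)$ is the usual efficient variance. Let $\hat\rho_i$ be the score of observation $i$ with the fits from the other half. Let $\widehat{\mathrm{ATE}}$ and $\hat\sigma^2$ be the empirical mean and variance of the $\hat\rho_i$.

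**Theorem 5.2.** *For all $n\ge4$, $d\ge k$ and $\kappa\in[1,\infty]$,*
$$\sup_{\mathcal C(d,\kappa)}\mathbb E\big|\widehat{\mathrm{ATE}}-\mathrm{ATE}\big|\le C\big(n^{-1/2}+\varepsilon_n(\gamma_g)\varepsilon_n(\gamma_m)\big).$$
*If $\sqrt n\,\varepsilon_n(\gamma_g)\varepsilon_n(\gamma_m)\to0$ along a sequence $(d_n,\kappa_n)$, then*
$$\sup_{\mathcal C(d_n,\kappa_n)}\ \sup_{t\in\mathbb R}\Big|\mathbb P\big[\sqrt n(\widehat{\mathrm{ATE}}-\mathrm{ATE})\le t\sigma\big]-\Phi(t)\Big|\to0,\tag{3}$$
*where $\Phi$ is the standard normal distribution function. The same holds with $\hat\sigma$ in place of $\sigma$.*

If $d_n$ or $\kappa_n$ is bounded, the second term of $\varepsilon_n^2$ is negligible, and the condition $\gamma_g\gamma_m>1/4$ suffices. This recovers the condition of Theorem 5.7 of SRN.

If $\gamma_g,\gamma_m>1/2$, it suffices that $D\log n=o(\sqrt n)$. This holds whenever
$$d_n=o\Big(\frac{\sqrt n}{\log n}\Big)\qquad\text{or}\qquad\kappa_n=o\Big(\frac{n^{\alpha/(2k)}}{(\log n)^{1+\alpha/k}}\Big).\tag{4}$$

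### 5.2. Necessity of the Growth Conditions

**Theorem 5.3.** *The following hold for any smoothness constraints.*

*(i) For all $n\ge4$ and $d\ge k$, with $D=\min(d,n)$,*
$$\inf_{\tilde\theta}\sup_{\mathcal C(d,\infty)}\mathbb E|\tilde\theta-\mathrm{ATE}|\ge c\Big(n^{-1/2}+\frac Dn\log\frac{en}D\Big).$$

*(ii) If $d_n\log n/\sqrt n\not\to0$, then no estimator satisfies (3) with $\kappa_n=\infty$.*

*(iii) If $d_n\ge n^{1/2+\eta}$ and $\kappa_n\ge n^{\alpha/(2k)+1/4+\eta}$ for some $\eta>0$, then*
$$\sqrt n\,\inf_{\tilde\theta}\sup_{\mathcal C(d_n,\kappa_n)}\mathbb E|\tilde\theta-\mathrm{ATE}|\to\infty.$$

The law of $Z$ is held fixed within each construction, so unlabeled data do not help. Theorems 5.2 and 5.3 together give our main result.

**Corollary 5.4 (The invariant model).** *Let $\gamma_g,\gamma_m>1/2$. For $k\le d\le n$,*
$$\inf_{\tilde\theta}\sup_{\mathcal C(d,\infty)}\mathbb E|\tilde\theta-\mathrm{ATE}|\asymp\frac1{\sqrt n}+\frac dn\log\frac{en}d.$$
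*An estimator satisfying (3) over $\mathcal C(d_n,\infty)$ exists if and only if $d_n=o(\sqrt n/\log n)$. The DML estimator of Section 5.1 attains both the rate and the threshold.*

*Remark 5.5.* Suppose that an ATE estimator is unchanged when one ILT is applied to all $Z_i$. Its risk under $Z=QX$ then equals its risk under $Z=X$. It therefore obeys the lower bound (i) already on $\mathcal C(d,1)$, where our estimator is $\sqrt n$-consistent in every dimension if $\gamma_g\gamma_m>1/4$. The argument parallels that of Ng (2004) for rotation-invariant learners.

## 6. Discussion

Low intrinsic dimension does not by itself justify inference from high-dimensional representations. If all ILTs are allowed, the ambient dimension must stay below $\sqrt n/\log n$, however smooth the nuisance functions are. Beyond that point, a further assumption is needed. A polynomial bound on the condition number, as in (4), is one that suffices and is still invariant to rotations.

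**Limitations and Future Research.** For the ATE, we locate the critical exponent of $\kappa$ only between $\alpha/(2k)$ and $\alpha/(2k)+1/4$. When one of $\gamma_g,\gamma_m$ is at most $1/2$, we do not claim that DML is optimal, and the corrections of Gu (2026) may help. Our lower bounds use discrete laws on the manifold. The model of SRN allows these, but a density assumption would define a different problem. Like SRN, we analyze empirical risk minimizers and do not study their computation.

## Impact Statement

This work is theoretical. It identifies regimes in which confidence intervals based on pre-trained features can be unreliable, which matters when they inform medical or policy decisions.

## A. Proofs and Additional Results

### A.1. Proof of Lemma 3.3

**(i)** Let the rows of $\Pi$ be an orthonormal basis of the span of all $x_i$ and all columns of the $U_i$. Every $x\in\mathcal M$ is within $r$ of some $x_i$, so $\|x-\Pi^\top\Pi x\|\le r$.

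Fix a smooth $\omega:\mathbb R^q\to[0,1]$ that equals 1 on the unit ball and vanishes outside the ball of radius 2. Put
$$\omega_i(y)=\omega\Big(\frac{y-\Pi x_i}r\Big),\qquad\chi_i=\omega_i\prod_{j<i}(1-\omega_j),\qquad\Psi(y)=\sum_i\chi_i(y)\,\psi_i(U_i^\top\Pi^\top y).$$
Then $\|\Psi\|_{C^{s_\psi}}\le C$, and $\sum_i\chi_i=1-\prod_i(1-\omega_i)=1$ on $\Pi\mathcal M$. If $x\in\mathcal M$ and $\chi_i(\Pi x)\ne0$, then
$$\|x-x_i\|\le\|x-\Pi^\top\Pi x\|+\|\Pi x-\Pi x_i\|\le3r,$$
so $x\in\mathcal M_i$. Since $U_i^\top\Pi^\top\Pi=U_i^\top$, we get $\psi_i(U_i^\top\Pi^\top\Pi x)=\psi(x)$. Hence $\Psi(\Pi x)=\psi(x)$.

**(ii)** We have
$$\mathcal M\subset\bigcup_iG_i([-B,B]^k).\tag{5}$$
Divide the cube into $j^k$ equal subcubes. The Taylor coefficients of the $G_i$ at the centers, of order less than $\alpha$, span a space of dimension at most $Cj^k$. By Taylor's theorem, $\mathcal M$ lies within $Cj^{-\alpha}$ of this space. Take the largest $j$ with $Cj^k\le J/2$. ∎

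### A.2. Proof of Theorem 4.2

We use Lemmas A.1–A.3 from Section A.3. Put $\varepsilon=\varepsilon_n(\gamma)$. Since $|\hat f-f_0|\le2B$, we may assume that $n$ exceeds a constant and that $\varepsilon\le1/2$. In particular, $D<n$.

Let $J$ be the power of two in $[D,2D)$. Take $\Pi,\Psi$ from Lemma 3.3, adding zero rows to $\Pi$ so that $q$ is a power of two. With $F=f\circ\Psi$ and $A_0=\Pi Q^{-1}$,
$$f_0(Z)=F(A_0Z),\qquad A_0Z\in\Pi\mathcal M\subset[-B,B]^q.$$

**Approximation of the bottleneck.** We claim that there are a constant $C_1$ and a matrix $A=A(\Omega)$ with
$$\mathbb P_{\Omega,Z}\big[\|A\Omega Z-A_0Z\|_\infty>C_1\varepsilon\big]\le C\varepsilon^2.\tag{6}$$
If $D=d$, then $\Omega$ is almost surely injective, and we solve $A\Omega=A_0$.

Otherwise $D=(\kappa^2n)^{k/(2\alpha+2k)}$. By Lemma 3.3(ii), $Q\mathcal M$ lies within $\eta=C\|Q\|J^{-\alpha/k}$ of a subspace of dimension at most $J/2$. Each row $v$ of $A_0$ has $\|v\|\le\|Q^{-1}\|$, so
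$$\|v\|^2\eta^2/J\le C\kappa^2D^{-2\alpha/k-1}=CD/n.$$
Apply Lemma A.3 to each nonzero row. Since $\varepsilon^2\ge(D/n)\log(en/D)$, the probability in (6) is at most
$$qe^{-J/32}+2q\exp\{-cC_1^2\log(en/D)\}.$$
The first term is at most $C/n$, because $J\ge n^{k/(2\alpha+2k)}$. The second is at most $CD/n$ for large $C_1$. This proves (6).

**Approximation of the head.** The function $F$ is built from a bounded number of Lipschitz components, namely the coordinates of $\Psi$ and the components of $f$. As $x$ ranges over $\mathcal M$, the input of each component in $F(\Pi x)$ ranges over a bounded $C$-Lipschitz image of $\mathcal M$. By (5), this image can be covered by $C\delta^{-k}$ balls of radius $\delta\le1$. For a component with $p$ arguments, $C\delta^{-p}$ balls also suffice.

Replace the components by the networks of Lemma A.2, starting from the innermost. If the approximate input $\tilde u$ of a component $h$ is within $C\varepsilon$ of its exact input $u$, then
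$$|\tilde h(\tilde u)-h(u)|\le|\tilde h(\tilde u)-h(\tilde u)|+|h(\tilde u)-h(u)|\le C'\varepsilon.$$
By induction, there are powers of two $S\le C\varepsilon^{-1/\gamma}$ and $\Lambda\le\varepsilon^{-C}$, and a network $\tilde F\in\mathcal H(q,S,\Lambda)$, such that
$$|\tilde F(y)-F(\Pi x)|\le C\varepsilon\quad\text{whenever }x\in\mathcal M,\ \|y-\Pi x\|_\infty\le C_1\varepsilon.$$
For large $n$, the tuple $(J,q,S,\Lambda)$ is among those considered by the estimator. Write $\mathcal F$ for its class. Clipping increases neither the bottleneck error nor the output error, so (6) gives
$$\mathbb E_\Omega\inf_{f'\in\mathcal F}\|f'-f_0\|_2^2\le C\varepsilon^2.$$

**Entropy.** A $[0,1]$-valued class of pseudo-dimension at most $J$ has $L_1(\mu)$-packing number at most $e(J+1)(2e/\delta)^J$ at scale $\delta\le1$, for every probability measure $\mu$ (Haussler, 1995). After rescaling, this applies to the clipped linear forms $z\mapsto[w^\top\Omega z]_B$.

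Cover each bottleneck coordinate at radius $\varepsilon^4/(q\Lambda)$. Listing connections and weights gives $\log|\mathcal H|\le CS\log(2qS\Lambda)$. Since all heads are $\Lambda$-Lipschitz, $\mathcal F$ has an $\varepsilon^4$-net in $L_1(\mu)$ of size $N$, where
$$\log N\le C(S+J)\log(1/\varepsilon)\le C\varepsilon^{-1/\gamma}\log n+CD\log(en/D)\le Cn\varepsilon^2.$$

**Selection.** Apply Lemma A.1 conditionally on $\Omega$, with $\tau=\varepsilon^2$. The candidate fitted in $\mathcal F$ has risk at most $C\varepsilon^2$. Apply the lemma again on the second half of the sample, to the $O(\log^5n)$ fitted candidates and with $\tau=0$. This gives $\mathbb E\|\hat f-f_0\|_2^2\le C(\varepsilon^2+\log n/n)\le C\varepsilon^2$. ∎

### A.3. Auxiliary Results

The first lemma is a version of the offset symmetrization argument of Liang et al. (2015).

**Lemma A.1.** *Suppose Assumption 4.1 holds and $|f_0|\le B$. Let $\mathcal F$ be a pointwise separable class bounded by $B$. Assume that, for every empirical measure $\mu$, it contains a $\tau^2$-net in $L_1(\mu)$ of size at most $N$. If $\hat f$ minimizes the empirical loss over $\mathcal F$ to within $1/n$, then*
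$$\mathbb E\|\hat f-f_0\|_2^2\le C\Big(\inf_{f\in\mathcal F}\|f-f_0\|_2^2+\frac{1+\log N}n+\tau\Big).$$

*Proof.* Write $P$ and $P_n$ for population and sample means. Put
$$\bar\ell_f=\ell(f(Z),Y)-\ell(f_0(Z),Y),\quad\Delta_f=(f-f_0)^2,\quad\beta=\frac1{4b},\quad u_f=\bar\ell_f-\beta\Delta_f,$$
and
$$\Xi=\sup_f\{(P-P_n)\bar\ell_f-2\beta P\Delta_f\}=\sup_f\{(P-P_n)u_f-\beta(P+P_n)\Delta_f\}.$$
Introduce an independent copy of the sample and swap pairs according to independent signs $\varsigma_i$. This yields
$$\mathbb E\,\Xi\le2\,\mathbb E\sup_f\frac1n\sum_i\{\varsigma_iu_f(Y_i,Z_i)-\beta\Delta_f(Z_i)\}.$$
With $L'=L(Y)+4\beta B$, both $|u_f-u_{f'}|$ and $\beta|\Delta_f-\Delta_{f'}|$ are at most $L'|f-f'|$. Condition on the $Z_i$. By Cauchy–Schwarz, passing to the net changes the supremum by at most $2(P_nL'^2)^{1/2}(2B\tau^2)^{1/2}$, which has mean at most $C\tau$.

Next use $|u_f|\le L'\Delta_f^{1/2}\le2BL'$ and $\cosh x\le1+x^2e^{|x|}/2$. For a small enough constant $\lambda>0$,
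$$\mathbb E[e^{\lambda\varsigma u_f}\mid Z]\le1+C\lambda^2\Delta_f\le e^{\lambda\beta\Delta_f}.$$
The expected maximum over the net is therefore at most $\log N/(\lambda n)$, and $\mathbb E\,\Xi\le C(\log N/n+\tau)$.

Finally, for every $f\in\mathcal F$,
$$4\beta P\Delta_{\hat f}\le P\bar\ell_{\hat f}\le\Xi+2\beta P\Delta_{\hat f}+P_n\bar\ell_f+1/n.$$
Take expectations and use $P\bar\ell_f\le bP\Delta_f$. ∎

The second lemma follows the local Taylor construction of Yarotsky (2017), restricted to a thin set as in Nakada & Imaizumi (2020). We give a proof because we need to control the Lipschitz constant and the precision of the weights.

**Lemma A.2.** *Let $s\ge1$, $t>0$, and let $h:\mathbb R^p\to\mathbb R$ have $\|h\|_{C^s}\le C_0$. Suppose $K\subset[-C_0,C_0]^p$ can be covered by $C_0\delta^{-t}$ balls of radius $\delta$, for all $\delta\le1$. For $\varepsilon\le1/2$, there is $\tilde h\in\mathcal H(p,S,\Lambda)$ with $|\tilde h-h|\le C\varepsilon$ on the $C_0\varepsilon$-neighborhood $K'$ of $K$. Here $S\le C\varepsilon^{-t/s}$, $\Lambda\le\varepsilon^{-C}$ is a power of two, and $C$ depends only on $s,t,p,C_0$.*

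*Proof.* We use the simplicial spike function (Yarotsky, 2018)
$$\phi(x)=\big(1-\max(0,x_1,\dots,x_p)+\min(0,x_1,\dots,x_p)\big)_+.$$
It is the length of $\{y\in[0,1):\lfloor x_l+y\rfloor=0\text{ for all }l\}$. Its integer translates therefore sum to one, and it vanishes outside $[-1,1]^p$. It is a ReLU network of bounded size with integer weights.

Choose $\delta=2^{-j}\in(\varepsilon^{1/s}/2,\varepsilon^{1/s}]$, so that $\varepsilon\le2\delta$. Let $\mathcal G$ be the set of points of $\delta\mathbb Z^p$ within sup-distance $\delta$ of $K'$. Then $|\mathcal G|\le C\delta^{-t}$.

Expand the Taylor polynomial of $h$ at $a\in\mathcal G$ in the monomials $x^\nu$, $|\nu|<s$. Round its coefficients to a dyadic grid with mesh in $(\varepsilon/2,\varepsilon]$, obtaining numbers $|c_{a,\nu}|\le C$. Put
$$H_\nu(x)=\sum_{a\in\mathcal G}c_{a,\nu}\,\phi((x-a)/\delta).$$
Then $|H_\nu|\le C$, and $|\sum_\nu H_\nu(x)x^\nu-h(x)|\le C\varepsilon$ on $K'$. Each $H_\nu$ is a network of size $C|\mathcal G|$ and is $C|\mathcal G|/\delta$-Lipschitz.

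A bounded number of multiplications of bounded numbers remain. The piecewise linear interpolant of $y^2$ on $[0,1]$ with mesh $2^{-l}$ is 2-Lipschitz and has error at most $4^{-l}$. It is a ReLU network of size $O(l)$ with bounded weights in $4^{-l}\mathbb Z$ (Yarotsky, 2017, proof of Proposition 2). Take $4^{-l}\asymp\varepsilon$ and insert this interpolant, with its argument clipped at 1, into
$$uv=R^2\Big\{\Big(\frac{|u+v|}{2R}\Big)^2-\Big(\frac{|u-v|}{2R}\Big)^2\Big\},$$
where $R$ is a large enough constant power of two. This adds $C\log(1/\varepsilon)$ to the size and $C\varepsilon$ to the error. All weights are dyadic. Their magnitudes, their denominators and the Lipschitz constant of the network are at most $\varepsilon^{-C}$. ∎

The third lemma is a pointwise form of the Gaussian range-finder argument (Halko et al., 2011).

**Lemma A.3.** *Let $V\subset\mathbb R^d$ be a subspace of dimension at most $J/2$, and let $v\ne0$. There is $w=w(\Omega)\in\mathbb R^J$ such that, for all $t>0$ and all $z$ within distance $\eta$ of $V$,*
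$$\mathbb P\big[|w^\top\Omega z-v^\top z|>t\big]\le e^{-J/32}+2\exp\Big(-\frac{Jt^2}{8\|v\|^2\eta^2}\Big).$$

*Proof.* By scaling, let $\|v\|=1$. Put $V_+=V+\mathbb Rv$, and let $V'$ be the orthogonal complement of $v$ in $V_+$. Let $y$ be the projection of $\Omega v$ onto $(\Omega V')^\perp$, and set $w=y/\|y\|^2$. Then $w^\top\Omega x=v^\top x$ for all $x\in V_+$.

The variable $\|w\|^{-2}$ is chi-squared with $\nu=J-\dim V'\ge J/2$ degrees of freedom. The Chernoff bound $\mathbb P[\chi^2_\nu\le\nu/2]\le e^{-\nu/16}$ shows that $\|w\|^2\le4/J$ with probability at least $1-e^{-J/32}$.

Let $z^\perp$ be the component of $z$ orthogonal to $V_+$, so that $\|z^\perp\|\le\eta$. The error equals $w^\top\Omega z^\perp$. Since $w$ depends only on the restriction of $\Omega$ to $V_+$, this error is $N(0,\|w\|^2\|z^\perp\|^2)$ given $w$. The Gaussian tail bound completes the proof. ∎

### A.4. Proof of Theorem 4.3

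Fix a smooth $\zeta:\mathbb R^k\to[0,1]$ that equals 1 on the ball of radius $1/4$ and vanishes outside the ball of radius $2/5$. If points $u_i$ have mutual distances at least $\delta$, where $\delta\le1$, then the bumps $\zeta((\cdot-u_i)/\delta)$ have disjoint supports. For scalar or vector coefficients $c_i$, it follows that
$$\Big\|\sum_ic_i\,\zeta\Big(\frac{\cdot-u_i}\delta\Big)\Big\|_{C^s}\le C_{s,k}\,\delta^{-s}\max_i\|c_i\|.\tag{7}$$
The next lemma shows how an ILT can hide the positions of points on the manifold.

**Lemma A.4 (Shearing).** *Let $\delta\le1\le\kappa'$, $u_i\in\mathbb R^k$, and $w_i\in\mathbb R^{d-k}$ with $\|w_i\|\le1$. Let $Z$ be supported on the finitely many points $z_i=(u_i/\kappa',\delta^\alpha w_i)$. Suppose that $\|v\|\le\kappa'\delta^\alpha$, and that the points $u_i'=u_i+(v^\top w_i)e_1$ lie in $[0,1]^k$ and are $\delta$-separated. Then, whenever $\|h\|_{C^{s_\psi}}\le B$, the target $f_0(z_i)=h(u_i')$ satisfies Assumption 3.2 with $\kappa=4\kappa'$.*

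*Proof.* Put $G(u)=\sum_i\delta^\alpha w_i\,\zeta((u-u_i')/\delta)$. By (7), the graph $\mathcal M=\{(u,G(u)):\|u\|\le\sqrt k\}$ is $(\alpha,B)$-regular. One chart suffices, with $r=2\sqrt k+2$ and $U^\top(u,w)=u$, after a smooth cutoff outside the disc. Define
$$Q^{-1}(u,w)=\big(\kappa'u+\delta^{-\alpha}(v^\top w)e_1,\ w\big).$$
Then $\|Q^{-1}\|\le2\kappa'$, $\|Q\|\le2$, and $Q^{-1}z_i=(u_i',G(u_i'))\in\mathcal M$. Take $\psi(u,w)=h(u)$ and an HCM of level 0. ∎

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Let $Z$ be uniform on $J$ distinct points $z_j$. For $\theta\in\{0,1\}^J$, let $Y\mid Z=z_j$ be Bernoulli with mean $p_j+\epsilon\theta_j\in[1/4,3/4]$, where $\epsilon^2\le J/n$. The $n$-sample Kullback–Leibler divergence between neighboring $\theta$ is at most $16/3$. Every estimator of $\theta$ thus has worst-case expected Hamming loss at least $Je^{-16/3}/4$. Rounding shows that every estimator of $f_0$ has worst-case squared risk at least $c\epsilon^2$.

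**The nonparametric term.** Let $(s,p)$ attain the minimum in (2). Put $t=\min(p,k)$, $\delta=n^{-1/(2s+t)}$ and $\epsilon=\delta^s/4$. Take $Q=I$, the flat disc as $\mathcal M$, and $J\ge\delta^{-t}$ points $u_j$ of a $\delta$-grid in $[0,1]^t\times\{0\}^{k-t}$.

Restrict $1/2+\epsilon\sum_j\theta_j\zeta((\cdot-u_j)/\delta)$ to the first $t$ coordinates. By (7), the result has $C^s$-norm at most $B$. It is admissible either as $\psi$ itself or as the single component of an HCM applied to $\psi(u,w)=u$. Since $\epsilon^2\le J/n$, the risk is at least $c\delta^{2s}=cn^{-2\gamma/(2\gamma+1)}$.

**The term $D/n$.** If $\kappa<4$ or $d<2k$, then $D\le Cn^{k/(2s_\psi+k)}$, and the first term dominates. Assume otherwise. If $\kappa=\infty$, replace it by a large finite value that gives the same $D$. Put
$$J=\lceil D/2\rceil\le\min(D,d-k),\qquad\delta=\tfrac1{16}J^{-1/k},\qquad\kappa'=\tfrac\kappa4,\qquad\epsilon_0=\tfrac14\,16^{-\alpha}\sqrt{J/n}.$$
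Choose $\epsilon\in[\epsilon_0/2,\epsilon_0]$ at distance at least $\delta$ from every nonzero multiple of $4\delta$. To do so, take $\epsilon=(4l-1)\delta$ if $|\epsilon_0-4l\delta|<\delta$ for some $l\ge1$, and $\epsilon=\epsilon_0$ otherwise.

Pick $J$ distinct points $u_j\in4\delta\mathbb Z^k\cap[0,1/4]^k$. Set $w_j=e_j$ and $v=\epsilon\theta$, padded with zeros. The points $u_j'=u_j+\epsilon\theta_je_1$ lie in $[0,1/2]^k$ and are $\delta$-separated. Moreover,
$$\|v\|\delta^{-\alpha}\le\frac{J^{1+\alpha/k}}{4\sqrt n}\le\kappa',$$
because $J\le(\kappa^2n)^{k/(2\alpha+2k)}$. Apply Lemma A.4 with a smooth $h$ that equals $1/4+e_1^\top u$ on $[0,1]^k$. The points $z_j$ do not depend on $\theta$, and $f_0(z_j)=1/4+e_1^\top u_j+\epsilon\theta_j$. Assouad's lemma gives risk at least $c\epsilon^2\ge cD/n$. ∎

### A.5. Proof of Theorem 5.2

We follow the usual DML argument (Chernozhukov et al., 2018) and keep track of uniformity. Overlap and the tail condition imply Assumption 4.1 for all three losses. Also, $\varepsilon_{n'}\le C\varepsilon_n$ for $n/3\le n'\le n$. Writing $g_t=g(t,\cdot)$, Theorem 4.2 gives
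$$\mathbb E\|\hat g_t-g_t\|_2^2\le C\varepsilon_n(\gamma_g)^2,\qquad\mathbb E\|\hat m-m\|_2^2\le C\varepsilon_n(\gamma_m)^2.$$
Given the fits from one half, the differences $\hat\rho_i-\rho_i$ on the other half are i.i.d. Their mean is
$$\int(\hat m-m)\Big(\frac{\hat g_1-g_1}{\hat m}+\frac{\hat g_0-g_0}{1-\hat m}\Big)dP_Z.$$
Since $\mathbb E[Y^2\mid Z]\le C$, their second moment is at most $C(\sum_t\|\hat g_t-g_t\|_2^2+\|\hat m-m\|_2^2)$. By Cauchy–Schwarz,
$$\mathbb E\Big|\widehat{\mathrm{ATE}}-\frac1n\sum_i\rho_i\Big|\le C\varepsilon_n(\gamma_g)\varepsilon_n(\gamma_m)+C\,\frac{\varepsilon_n(\gamma_g)+\varepsilon_n(\gamma_m)}{\sqrt n}.\tag{8}$$
We have $\mathbb E\rho=\mathrm{ATE}$, $\mathbb E\rho^4\le C$ and $\sigma^2\ge\mathbb E[(Y-g(T,Z))^2]\ge1/B$. As $\varepsilon_n^2\le2$, the risk bound follows.

The rate condition forces $(D/n)\log(en/D)\to0$, so both $\varepsilon_n(\gamma_g)$ and $\varepsilon_n(\gamma_m)$ tend to zero. Then (8) is $o(n^{-1/2})$ uniformly, and the Berry–Esseen theorem gives (3).

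Finally, $\hat\sigma$ differs from the empirical standard deviation of the $\rho_i$ by at most $(n^{-1}\sum_i(\hat\rho_i-\rho_i)^2)^{1/2}$. Together with $\mathbb E\rho^4\le C$, this shows that $\hat\sigma/\sigma\to1$ uniformly in probability. ∎

### A.6. Proof of Theorem 5.3

Take $W=Z$, so that $P$-validity holds. Fix the law of $Z$. For a function $\xi$ with $|\xi|\le1/4$, let $P_\xi$ be the law with binary $Y$ and
$$m=\frac{1+\xi}2,\qquad g(1,\cdot)=\frac1{2(1+\xi)},\qquad g(0,\cdot)=\frac12.$$
Holding the product $m\,g(1,\cdot)$ constant is a device also used by Zeng et al. (2024). The overlap, tail and variance conditions hold for $B\ge5$.

The likelihood ratio $R_\xi=dP_\xi/dP_0$ equals $1-\xi$ if $T=0$, equals $1$ if $T=Y=1$, and equals $1+2\xi$ if $T=1,Y=0$. Hence
$$\mathbb E_0[R_\xi R_{\xi'}]=1+\tfrac32\mathbb E[\xi\xi'],\qquad\mathrm{ATE}(P_\xi)=\tfrac12\mathbb E\Big[-\xi+\frac{\xi^2}{1+\xi}\Big].\tag{9}$$

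**Lemma A.5 (Hidden index).** *Let $w_1,\dots,w_N$ lie in the unit ball of $\mathbb R^{d-k}$, and let $L\in\mathbb N$ and $V\ge1$. There are distinct $z_1,\dots,z_N\in\mathbb R^d$ with the following property. Suppose $\|v\|\le V$ and $v^\top w_i\in\{0,\dots,L-1\}$ for all $i$. Suppose also that $\xi(z_i)$ depends on $i$ only through $v^\top w_i$, and that $|\xi|\le\min\{1/4,(18/L)^\alpha\}$. Then, for any law of $Z$ on these points, $P_\xi\in\mathcal C(d,\kappa)$ with $\kappa=4V(4\sqrt k\,LN^{1/k})^\alpha$.*

*Proof.* Put $\delta=(4\sqrt k\,LN^{1/k})^{-1}$ and $\kappa'=V\delta^{-\alpha}$. Pick $N$ distinct points $u_i\in\delta\mathbb Z^k\cap[0,(4\sqrt kL)^{-1}]^k$, and define $z_i$ as in Lemma A.4. We apply that lemma with the vector $v/L$.

With $l_i=v^\top w_i$, the points $u_i'=u_i+l_ie_1/L$ lie in $[0,1]^k$ and are $\delta$-separated. Since $\|Lu_i\|\le1/4$, the function
$$h(u)=\tfrac12+\sum_{l=0}^{L-1}c_l\,\zeta(Lu-le_1)$$
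satisfies $h(u_i')=1/2+c_{l_i}$. If $|c_l|\le(18/L)^\alpha$, then (7) bounds its $C^{s_\psi}$- and $C^{s'_\psi}$-norms by $B$. Both $|m-1/2|$ and $|g(1,\cdot)-1/2|$ are at most $|\xi|$, so each nuisance function has this form. ∎

The main construction hides a rank-one pattern of frequencies in the index. Its analysis uses the second-moment method familiar from spiked matrix models (e.g., Perry et al., 2018).

**Proposition A.6.** *Let $J$ be an integer with $1\le J\le\min\{n,(d-k)/4\}$, and let $K=\lfloor(n/J)^{1/(8\alpha)}\rfloor$. Then $\mathcal C(d,\infty)$ contains a law $P_0$ with $\mathrm{ATE}=0$ and $\sigma=1$, and finitely many laws with*
$$\mathrm{ATE}\ge c\,\frac Jn\log\frac{en}J.$$
*The uniform mixture $\bar P$ of the $n$-fold products of the latter satisfies $\mathrm{TV}(\bar P,P_0^{\otimes n})\le K^{-1/6}/12$.*

*Proof.* **Construction.** Put $M=2K+1$, $L=2M^2$ and $a^2=J\log(eK)/(18n)$. Index the support points by $\iota=(i,x,j,y)$, with $i,j\in\{1,\dots,J\}$ and $x,y\in\{0,\dots,M-1\}$. Set
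$$w_\iota=(xe_i,\ e_i,\ ye_j,\ e_j)/(2M)\in\mathbb R^{4J}\subset\mathbb R^{d-k}.$$
The parameter is $\theta=(\omega,\beta,\omega',\beta')$, with $\omega,\omega'\in\{1,\dots,K\}^J$ and $\beta,\beta'\in\{0,1\}^J$. For $v_\theta=2M(2\omega,M\beta,2\omega',M\beta')$,
$$v_\theta^\top w_\iota=2\omega_ix+M\beta_i+2\omega_j'y+M\beta_j'\in\{0,\dots,L-1\}.$$
Let $Z$ be uniform on the points given by Lemma A.5 with $V=\max_\theta\|v_\theta\|$. Define
$$\xi_\theta(z_\iota)=a\cos\Big(\frac{\pi v_\theta^\top w_\iota}M\Big)=a(-1)^{\beta_i+\beta_j'}\cos\Big(\frac{2\pi(\omega_ix+\omega_j'y)}M\Big).$$
Since $\log(eK)\le K\le\sqrt{n/J}$, we have $a\le(J/n)^{1/4}/4$. Since $L\le18K^2$, we also have $(18/L)^\alpha\ge(J/n)^{1/4}$. By Lemma A.5, $P_0$ and all $P_{\xi_\theta}$ belong to $\mathcal C(d,\infty)$.

**Separation.** Averaging over $x$ gives $\mathbb E\xi_\theta=0$. No sum of two frequencies is divisible by $M$, so orthogonality of characters gives
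$$\mathbb E[\xi_\theta\xi_{\tilde\theta}]=\frac{a^2}{2J^2}\,\Sigma\Sigma',\qquad\Sigma=\sum_{i=1}^J(-1)^{\beta_i+\tilde\beta_i}1\{\omega_i=\tilde\omega_i\},$$
where $\Sigma'$ is the same sum for the primed parameters. In particular, $\mathbb E\xi_\theta^2=a^2/2$, and (9) gives $\mathrm{ATE}\ge a^2/5$. The claimed separation follows from $\log(eK)\ge\max\{1,\log(n/J)/(8\alpha)\}$.

**Indistinguishability.** Draw $\theta,\tilde\theta$ independently and uniformly. Then $\Sigma$ and $\Sigma'$ are independent. Each is a sum of $J$ i.i.d. variables that equal $\pm1$ with probability $1/(2K)$ each and 0 otherwise. With $\lambda=3na^2/(4J)=\log(eK)/24$, equation (9) gives
$$1+\chi^2(\bar P,P_0^{\otimes n})=\mathbb E\Big(1+\frac{3a^2}{4J^2}\Sigma\Sigma'\Big)^n\le\mathbb E\,e^{\lambda\Sigma\Sigma'/J}.$$
For $|t|\le\lambda$,
$$\mathbb E\,e^{t\Sigma}=\Big(1+\frac{\cosh t-1}K\Big)^J\le\exp\Big(\frac{Jt^2e^\lambda}{2K}\Big).$$
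Use this with $t=\lambda\Sigma'/J$, and put $\varrho=\lambda^2e^\lambda/K$. The inequality $\log x\le4x^{1/4}/e$ shows that $\varrho\le K^{-1/3}/36$.

Let $\Gamma$ be an independent standard normal variable. Since $\mathbb Ee^{t\Sigma'}\le e^{Jt^2/2}$ for all $t$,
$$1+\chi^2\le\mathbb E\,e^{\varrho\Sigma'^2/(2J)}=\mathbb E\,e^{\sqrt{\varrho/J}\,\Gamma\Sigma'}\le\mathbb E\,e^{\varrho\Gamma^2/2}=(1-\varrho)^{-1/2}\le1+\varrho.$$
Finally, $\mathrm{TV}\le\sqrt{\chi^2}/2$. ∎

**Proof of (i).** The bound $cn^{-1/2}$ follows from Le Cam's two-point argument with $m=g(0,\cdot)=1/2$ and constant $g(1,\cdot)\in\{1/2,\ 1/2+n^{-1/2}/4\}$.

Put $J=\lfloor\min(d-k,n)/4\rfloor$. If $J=0$, then $D\le k+3$, and the first bound suffices. Otherwise $cD\le J\le D$. Let $\Delta$ be the separation in Proposition A.6. For any estimator $\tilde\theta$,
$$P_0^{\otimes n}[\tilde\theta>\Delta/2]+\bar P[\tilde\theta\le\Delta/2]\ge11/12.$$
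Its worst-case absolute error is therefore at least $11\Delta/48\ge c(D/n)\log(en/D)$.

**Proof of (ii).** Along a subsequence, $d_n\ge c_1\sqrt n/\log n$ for some $c_1>0$. Apply Proposition A.6 with $J=\lfloor c_1\sqrt n/(8\log n)\rfloor$. The separation is at least $c_2/\sqrt n$ for some $c_2>0$. The total variation distance tends to zero, because $K\to\infty$.

Suppose $\tilde\theta$ satisfies (3), and let $E=\{\tilde\theta\le c_2/\sqrt n\}$. Then $P_0^{\otimes n}(E)\to\Phi(c_2)>1/2$. Under each alternative, $E\subset\{\tilde\theta\le\mathrm{ATE}\}$, so $\limsup\bar P(E)\le1/2$. This is a contradiction.

**Proof of (iii).** We use moment matching on rare categories, in the spirit of Zeng et al. (2024). Choose $0<\eta'<\min(\eta,1/2)$ with $\eta'(1/2+\alpha/k)<\eta$, and put $J=\lfloor n^{1/2+\eta'}\rfloor$. Fix an integer $L$ so large that $J^{1-2/(L-1)}/\sqrt n\to\infty$.

Apply Lemma A.5 to $w_0=0$ and $w_j=e_j$, $1\le j\le J$, with $V=L\sqrt J$. Give each $z_j$, $j\ge1$, the mass $\mu=J^{-2/(L-1)}/n$, and give the remaining mass to $z_0$. For $v=\theta\in\{0,\dots,L-1\}^J$, set $\xi(z_0)=0$ and $\xi(z_j)=a\theta_j$, where $a=L^{-\alpha-1}/4$. The required condition number is $O(J^{1/2+\alpha/k})=o(\kappa_n)$, and $J=o(d_n)$. These laws therefore belong to $\mathcal C(d_n,\kappa_n)$ for large $n$.

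Consider two priors. Under each, the $\theta_j$ are i.i.d. $\mathrm{Binomial}(L-1,1/2)$ variables, conditioned to be even under the first and odd under the second. The difference of the two expectations of a function of $\theta_j$ is a nonzero multiple of its finite difference of order $L-1$. It vanishes for polynomials of degree at most $L-2$. It does not vanish for $1/(1+a\theta_j)$, whose derivative of order $L-1$ has a strict sign.

Given $Z_1,\dots,Z_n$, the likelihood factorizes over the points $z_j$. The $j$th factor is a polynomial in $\theta_j$ of degree at most the number of visits to $z_j$. The two mixtures thus agree unless some $z_j$, $j\ge1$, is visited at least $L-1$ times. This has probability at most $J(n\mu)^{L-1}=1/J$.

The prior means of the ATE differ by $\Delta=c_LJ\mu$, where $c_L>0$ does not depend on $n$. The prior standard deviations are at most $\sqrt J\mu=o(\Delta)$. Any estimator defines a test that picks the nearer prior mean, and this test errs with probability at least $1/2-o(1)$ under one of the mixtures. By Chebyshev's inequality, the ATE is within $\Delta/4$ of its prior mean with probability tending to one. The worst-case absolute error is therefore at least $(1/8-o(1))\Delta$, and $\sqrt n\,\Delta\to\infty$ by the choice of $L$. ∎
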